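# KNN-Harmonic: Which Nearest-Neighbor Rules Select Data from the Target Distribution?

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-specific data selection aims to draw training examples that are distributed like a target task. The TSDS framework of Liu, Karbasi and Rekatsinas does this by spreading the mass of each query over its $K$ nearest neighbors. We ask whether this returns the target in the easiest case, where the queries and the $N$ candidates have the same distribution. It need not. On one fixed distribution in $\mathbb R^d$, the total variation error stays at $1-O(d^{-1/2})$ for every $K\le N^{1-\varepsilon}$. We then determine which nonincreasing weights on the neighbors succeed. The worst-case error over distributions of positive dimension vanishes if and only if the weight of every window of ranks $[k,k\log N]$ vanishes. The smallest possible worst-case $\chi^2$-divergence is $\Theta(1/\log N)$, and it is attained by weighting the $k$-th neighbor in proportion to $1/k$. The upper bounds follow from deterministic inequalities for arbitrary finite subsets of $\mathbb R^d$.

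## 1 Introduction

A common way to build a finetuning set is to retrieve, from a large repository, the neighbors of a few examples of the target task. TSDS [1] derives this practice from an optimization problem that balances a transport cost against a diversity regularizer. Its basic solution, KNN-Uniform, divides the mass of each query equally among the $K$ nearest candidates. Its stated advantage over ranking by similarity is that it matches the target distribution.

A small transport cost keeps the selected data geometrically close to the queries. It does not preserve the share of each group of examples, because some examples appear in more neighbor lists than others. In this paper, we ask which nearest-neighbor rules meet the following requirements.

(**Alignment**) If the repository already has the target distribution, selection should leave it unchanged. We require this in total variation, so that it holds for every attribute and every bounded loss.

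(**Generality**) The guarantee should not assume that the embeddings have a density or lie on a manifold. The convergence results we know of make such assumptions [2–6]. Without them, Stone's lemma [7] shows only that no probability is inflated by more than a constant depending on the dimension.

(**Simplicity**) Each query should need only its own list of neighbors, as in TSDS.

Our contributions: 1) We show that KNN-Uniform can fail almost completely, however large the repository is. 2) We give a necessary and sufficient condition on the neighbor weights for alignment. 3) We find the optimal rate and attain it with KNN-Harmonic, a one-line change to KNN-Uniform. 4) We prove the underlying bounds for all finite point sets, using a multiscale strengthening of Stone's lemma.

## 2 Background and Overview

### 2.1 Background

**Notation.** We work in Euclidean $\mathbb R^d$ with $d\ge2$, and $B(x,r)$ is a closed ball. We write $a\lesssim b$ when $a\le Cb$ for a constant $C$ depending only on $d$. We use $\mathrm{TV}(\nu,\mu)=\sup_A|\nu(A)-\mu(A)|$ and $\chi^2(\nu\|\mu)=\int(d\nu/d\mu-1)^2\,d\mu$.

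**Regularized Transport.** Given $M$ queries and $N$ candidates, TSDS chooses a transport plan $\gamma$ with row sums $1/M$. It minimizes a combination of the transport cost and $G_\infty(\gamma)=M\max_{ij}|\gamma_{ij}-1/(MN)|$. The solution is KNN-Uniform, with $K$ determined by the trade-off, provided $K\le N/2$ [1, Theorem 3.1]. We treat $K$ itself as the tuning parameter.

**Rank Rules.** A *rank rule* is a probability vector $w_1\ge w_2\ge\cdots\ge0$. Each query sends a fraction $w_k$ of its mass to its $k$-th nearest candidate. Rank rules are exactly the mixtures of the KNN-Uniform solutions, since

$$w_k=\sum_{K\ge k}\frac{m_K}{K},\qquad m_K=K(w_K-w_{K+1})\ge0,\qquad\sum_Km_K=1.\tag{1}$$

We put $\theta(w)=\max_kkw_k$. KNN-Uniform has $\theta=1$, the largest possible value.

### 2.2 Problem Statement

The candidates are $N$ independent samples from $\mu$, and the queries are independent samples from a target $P$. Ties are broken by independent uniform labels on the points. Let $P_{N,w}$ be the law of one selected example. It does not depend on $M$. Our main case is $P=\mu$.

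We fix $\varepsilon\in(0,1)$ and consider rules that use at most $N^{1-\varepsilon}$ neighbors. The weights may depend on $N$ but not on the data.

Let $\mathcal M_s$ be the set of distributions on the unit ball with $\mu(B(x,r))\le2r^s$ for all $x$ and $r$. We say that $\mu$ has *positive dimension* if it lies in $\mathcal M_s$ for some $s>0$. The constant 2 is immaterial: raising a bound $\mu(B(x,r))\le Cr^{s'}$ to a small power puts $\mu$ in $\mathcal M_s$ for all small $s$. The worst-case error of a rule is

$$\mathcal E_{N,s}(w)=\sup_{\mu\in\mathcal M_s}\chi^2(\mu_{N,w}\|\mu).$$

Since $d\mu_{N,w}/d\mu\lesssim1$ (Appendix A.5), this error vanishes exactly when the worst-case total variation error does.

### 2.3 Overview

A rank rule averages the biases of different neighborhood sizes. These biases cancel if they are nearly uncorrelated, which holds when the boundaries of large neighborhoods rarely pass through small ones. At a single scale this can fail badly. We show that it cannot fail at many scales: if the points near the boundary of a ball are selected by queries at many depths inside it, then they form an exponentially small fraction of the ball.

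## 3 Distribution Alignment and Rank Weights

The upper bounds in this section are proved in Appendix A and the lower bounds in Appendix B.

### 3.1 Uniform Weights

**Theorem 3.1.** *There is a constant $\delta_d\ge\max\{1/9,\ 1-3/\sqrt d\}$ with the following property. For every $\xi>0$ there is a distribution $\mu$ of positive dimension such that, for all large $N$ and every $K\le N^{1-\varepsilon}$, KNN-Uniform has $\mathrm{TV}(\mu_{N,w},\mu)\ge\delta_d-\xi$.*

To see the mechanism, take points in the plane that approach the origin at a fast geometric rate, cycling through the directions $-60^\circ,0^\circ,60^\circ$. A query on the middle ray finds its neighbors on all three rays. A query on a side ray finds them only on its own ray and the middle one. So the middle ray holds $1/3$ of the data but receives about $4/9$ of the selection.

The density-weighted variant of TSDS, KNN-KDE, has the same failure at any fixed kernel size (Appendix B.3).

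### 3.2 A Characterization of Aligned Rules

**Theorem 3.2.** *There is $s_0=s_0(d,\varepsilon)>0$ such that, for $0<s\le s_0$, a sequence of rank rules satisfies $\mathcal E_{N,s}(w^{(N)})\to0$ if and only if*

$$\max_k\sum_{k\le j\le k\log N}w^{(N)}_j\longrightarrow0.\tag{2}$$

*Condition (2) is sufficient for every $s>0$.*

For comparison, $w_1\to0$ suffices for universally consistent regression with these rules [7]. The window in (2) has ratio $\log N$ because a distribution of positive dimension has room for geometric progressions of that length. Without a dimension assumption, every rank rule has worst-case total variation error at least $\delta_d-o(1)$ (Appendix B.1).

### 3.3 The Optimal Rate

**Theorem 3.3.**

*(i) For every $s>0$, every $N\ge2$ and every rank rule, $\mathcal E_{N,s}(w)\le C(d,s)\,\theta(w)^2\log N$.*

*(ii) There are a distribution $\mu$ of positive dimension and a constant $c>0$, both depending only on $d$, such that for all large $N$ every rank rule has $\chi^2(\mu_{N,w}\|\mu)\ge c/\log N$.*

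Weights proportional to $1/k$ on $N^{\Omega(1)}$ neighbors have $\theta=O(1/\log N)$. Hence $\min_w\mathcal E_{N,s}(w)=\Theta(1/\log N)$ for every small $s$.

### 3.4 Finite Repositories and General Targets

Let $X\subset\mathbb R^d$ consist of $n\ge2$ distinct points. Let $\Delta$ be the ratio of its largest to its smallest distance. Let $R(q,x)$ be the rank of $x$ in $X\setminus\{q\}$ by distance from $q$, with ties broken arbitrarily. For any rank rule on $\{1,\dots,n-1\}$, define

$$I(x)=\sum_{q\ne x}w_{R(q,x)},\qquad\mathrm{Hub}(X,w)=\frac1n\sum_{x\in X}(I(x)-1)^2.$$

Thus $I(x)$ is the mass that $x$ receives when every other point serves as a query of mass one.

**Theorem 3.4.**

*(i) For $\Lambda\ge2$, let $\sigma=\max_k\sum_{k\le K\le\Lambda k}m_K$. Then*

$$\mathrm{Hub}(X,w)\lesssim\sigma\log(2+1/\sigma)+\log(2\Delta)/\Lambda.$$

*(ii) $\mathrm{Hub}(X,w)\lesssim\theta(w)^2\log(2\Delta)$.*

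For example, if $\Delta\le n^{O(1)}$, then 99% of the points satisfy $\sum_{q\ne x}1/R(q,x)=\log n+O(\sqrt{\log n})$.

Alignment for $P=\mu$ implies alignment for every target that is absolutely continuous with respect to $\mu$.

**Proposition 3.5.** *Let $\mu$ be supported on the unit ball and let $P=f\mu$. If $f$ is Lipschitz, then*

$$\mathrm{TV}(P_{N,w},P)\lesssim\|f\|_{L^2(\mu)}\sqrt{\chi^2(\mu_{N,w}\|\mu)}+\mathrm{Lip}(f)\,N^{-\varepsilon/(d+1)}.$$

*For every density $f$, $\chi^2(\mu_{N,w}\|\mu)\to0$ implies $\mathrm{TV}(P_{N,w},P)\to0$.*

## 4 An Efficient Probability Assignment Algorithm

**Algorithm 1: KNN-Harmonic.** The inputs are $M$ queries, $N$ candidates and integers $K_0\le L$.

1. Retrieve the $L$ nearest candidates of each query. Let $j_{ik}$ index the $k$-th neighbor of query $i$.
2. Set $Z=\sum_{k=1}^L1/\max(k,K_0)$, and set $p_j=0$ for all $j$.
3. For all $i\le M$ and $k\le L$, add $1/(MZ\max(k,K_0))$ to $p_{j_{ik}}$.
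4. Return $p$.

After retrieval, the algorithm takes $O(ML)$ time, as KNN-Uniform does. No weight exceeds $1/K_0$. So for $K_0\le N/2$, its value of $G_\infty$ is at most that of KNN-Uniform with $K=K_0$. By (1), its transport cost is at most that of KNN-Uniform with $K=L$.

Here $\theta=1/Z$ and $Z=\log(L/K_0)+O(1)$. By Theorem 3.2, the algorithm is aligned exactly when $L/K_0$ outgrows every power of $\log N$. By Theorem 3.3, it has the optimal rate when $L/K_0=N^{\Omega(1)}$.

## 5 Related Works

**The Law of a Selected Neighbor.** The closest result is due to Devroye et al. [2]. For $K=1$ and $\mu$ with a Lebesgue density, they prove that $d\mu_{N,w}/d\mu\to1$ almost everywhere. Lin et al. [3] and Chen and Han [4] treat more neighbors and different targets, also with densities. Portier et al. [5] find $K=1$ best for estimating Lipschitz expectations under regular densities, and Viel [6] covers unbounded supports and manifolds. Györfi et al. [8] relate norm bounds on $d\mu_{N,w}/d\mu$ to regression consistency in metric spaces. Our results determine when this density tends to one, and how fast, over classes that include singular distributions.

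**Hubness.** Radovanović et al. [9] describe the uneven in-degrees of neighbor graphs as an effect of high dimension. Theorem 3.1 shows that a systematic bias persists even in the plane, and Theorem 3.4 shows how to remove it in fixed dimension.

**Reciprocal Weights and Proof Techniques.** Reciprocal ranks have been used for navigable networks [10] and rank fusion [11]. The Hilbert kernel [12] is a distance-based analogue for regression. Our proofs borrow Stone's cones [7], randomly shifted grids, and the block-doubling variance recursion familiar from weakly dependent sequences [13].

## 6 Conclusion

We characterized the rank rules that reproduce the target distribution and found their optimal rate. Uniform weights can fail at every admissible neighborhood size, while reciprocal-rank weights are optimal.

These results have limitations. The constants in our upper bounds grow exponentially with $d$, so they give no numerical guarantee at current embedding sizes, and we report no finetuning experiments. The lower bounds concern weights fixed before the data are drawn. Whether data-dependent weights can do better is open.

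## A Proofs of the Upper Bounds

### A.1 Preliminaries

Norms and inner products of functions refer to the uniform distribution on $X$. Let $N_K(q)$ be the set of the first $K$ neighbors of $q$, and let $r_K(q)$ be the distance to the $K$-th. Put

$$V(x,r)=|X\cap B(x,r)|,\qquad H_K(x)=\tfrac1K\,|\{q:x\in N_K(q)\}|.$$

Each $H_K$ has mean one, and $I=\sum_Km_KH_K$.

**Cones.** Cover $\mathbb R^d\setminus\{0\}$ by $O(1)$ cones $\mathcal C=\{v\ne0:\angle(v,e)\le\pi/16\}$. Since $2\cos(\pi/8)-1.1>2/3$, the law of cosines gives

$$|v-v'|\le|v|-|v'|/3\qquad\text{for }v,v'\in\mathcal C\text{ with }|v'|\le1.1|v|.\tag{3}$$

So if $q$ is the $j$-th closest point to $x$ in $x+\mathcal C$, then $R(q,x)\ge j$. This gives Stone's bound $H_K\lesssim1$, and hence $I\lesssim1$.

**Doubling on Average.** For every $r>0$,

$$\|V(\cdot,32r)/V(\cdot,r)\|_1\lesssim1.\tag{4}$$

Indeed, the left side equals $\frac1n\sum_y\sum_{x\in B(y,32r)}1/V(x,r)$. Each of these balls is covered by $O(1)$ sets of diameter $r$, and each such set contributes at most one.

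**Tame Neighborhoods.** Given $\Lambda$, call $(q,K)$ *tame* if $V(q,4r_K(q))\le\Lambda K$, and *wild* otherwise. For fixed $q$ and $r$, the tame $K$ with $r_K(q)\in[r,2r]$ lie in $[k,\Lambda k]$, where $k$ is the smallest of them.

### A.2 A Multiscale Cone Lemma

**Lemma A.1.** *Fix a cone $\mathcal C$ and $\tau>0$. Let $a(y,x)\ge0$ vanish unless $y\in x+\mathcal C$. Suppose that*

$$a(y,x)\le\sum_K\frac{c_{y,K}}K\mathbf 1[x\in N_K(y)],\qquad\text{where }c_{y,K}\ge0\text{ and }\sum_Kc_{y,K}\le\tau.$$

*For nonempty $F\subset X$, let $U(F)=\{y:a(y,x)>0\text{ for some }x\in F\}$. Then*

$$\sum_{x\in F}\sum_ya(y,x)\le4\tau|F|\log\Big(1+\frac{|U(F)|}{|F|}\Big).$$

*Proof.* List $X$ as $y_1,\dots,y_n$ in nondecreasing order of $\langle y,e\rangle$, where $e$ is the axis of $\mathcal C$. Put

$$u_t(x)=\prod_{i\le t}\Big(1+\frac{a(y_i,x)}{2\tau}\Big),\qquad U_t(F)=U(F)\cap\{y_1,\dots,y_t\}.$$

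We show by induction on $t$ that $\sum_{x\in F}u_t(x)\le|F|+|U_t(F)|$ for *every* $F$. The case $t=0$ is clear. If $y_t\notin U(F)$, neither side changes at step $t$.

Otherwise the right side grows by one. Let $F_K=\{x\in F\cap N_K(y_t):a(y_t,x)>0\}$. Suppose that $y_i\in U_{t-1}(F_K)$, with $a(y_i,x)>0$ and $x\in F_K$. Both $y_i$ and $y_t$ lie in $x+\mathcal C$, and the ordering gives $|y_i-x|\le|y_t-x|/\cos(\pi/16)$. By (3), $|y_t-y_i|<|y_t-x|$, so $y_i\in N_K(y_t)$.

Thus $F_K$ and $U_{t-1}(F_K)$ each have at most $K$ elements. By the induction hypothesis for $F_K$, the left side grows by at most

$$\frac1{2\tau}\sum_K\frac{c_{y_t,K}}K\sum_{x\in F_K}u_{t-1}(x)\le\frac1{2\tau}\sum_K2c_{y_t,K}\le1.$$

This completes the induction. Since $a\le\tau$, we have $u_n(x)\ge\exp(\sum_ya(y,x)/(4\tau))$. Jensen's inequality finishes the proof. ∎

Given $\ell:X\to[0,\infty)$, say that $(q,K)$ *grazes* $x$ if

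$$x\in N_K(q)\qquad\text{and}\qquad r_K(q)-|q-x|\le\ell(x)\le|q-x|.$$

**Lemma A.2.** *Let $c_{q,K}\ge0$. Suppose that, for all $q$ and $r$,*

$$\sum_Kc_{q,K}\le T,\qquad\sum_{K:\ r_K(q)\in[r,2r]}c_{q,K}\le\tau.$$

*Then $g(x)=\sum_{(q,K)\text{ grazes }x}c_{q,K}/K$ satisfies $\|g\|_2\lesssim\tau\log(2+T/\tau)$.*

*Proof.* By the triangle inequality, we may restrict the sum defining $g$ to $q\in x+\mathcal C$ for one cone. Fix $(q,K)$, and let $F_{q,K}$ be the set of $x$ to which it then contributes. For $x\in F_{q,K}$ and $y\in x+\mathcal C$ with $|y-x|\le|q-x|$, put

$$a_{q,K}(y,x)=\sum_{K':\ (y,K')\text{ grazes }x}c_{y,K'}/K'.$$

Put $a_{q,K}=0$ on all other pairs. Ordering the two factors of $g(x)^2$ by distance from $x$ gives

$$\sum_xg(x)^2\le2\sum_{q,K}\frac{c_{q,K}}K\sum_{x\in F_{q,K}}\sum_ya_{q,K}(y,x).$$

Let $z(y)=r_K(q)-|q-y|$ be the depth of $y$ in the ball of $(q,K)$. For any term of $a_{q,K}(y,x)$, inequality (3) and the two grazing conditions give

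$$\tfrac13|y-x|\le z(y)\le\ell(x)+|y-x|\le2|y-x|,\qquad|y-x|\le r_{K'}(y)\le2|y-x|.$$

Hence $r_{K'}(y)\in[z(y)/2,\,6z(y)]$. This interval does not depend on $x$, and the coefficients $c_{y,K'}$ with radii in it sum to at most $4\tau$. Also $z(y)>0$, so $U(F_{q,K})\subset N_K(q)\cup\{q\}$ has at most $2K$ elements. Lemma A.1, with $4\tau$ in place of $\tau$, yields

$$\|g\|_2^2\le\frac{32\tau}n\sum_{q,K}c_{q,K}\frac{|F_{q,K}|}K\log\Big(1+\frac{2K}{|F_{q,K}|}\Big),$$

where empty sets contribute zero. Now use $\log(1+t)\le\log(2+T/\tau)+t\tau/T$ and $\frac1n\sum_{q,K}c_{q,K}|F_{q,K}|/K=\|g\|_1\le\|g\|_2$. We obtain

$$\|g\|_2^2\le32\tau\log(2+T/\tau)\,\|g\|_2+64\tau^2,$$

which implies the claim. ∎

### A.3 Proof of Theorem 3.4(i)

For each $K$, the fraction of $q$ with $(q,K)$ wild is $O(\log(2\Delta)/\Lambda)$. Indeed, if $(q,K)$ is wild and $2^i<r_K(q)\le2^{i+1}$, then $V(q,2^i)\le K$ and $V(q,2^{i+3})>\Lambda K$. Apply (4) and Markov's inequality for each of the $O(\log(2\Delta))$ possible $i$.

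Write $\mathrm{Hub}(X,w)=\sum_{K,K'}m_Km_{K'}\Gamma(K,K')$, where $\Gamma(K,K')=\langle H_K-1,H_{K'}-1\rangle$. Pairs within a factor $\Lambda$ of each other contribute $O(\sigma)$. By symmetry, it remains to fix $K$ and bound $\sum_{K'\ge\Lambda K}m_{K'}\Gamma(K,K')$ from above. We have

$$\begin{aligned}\Gamma(K,K')&=\frac1{nK}\sum_y\sum_{x\in N_K(y)}\big(H_{K'}(x)-H_{K'}(y)\big)\\&\le\frac{|\{(y,x,q):x\in N_K(y)\cap N_{K'}(q),\ y\notin N_{K'}(q)\}|}{nKK'}.\end{aligned}$$

By Stone's bound, triples with $(y,K)$ or $(q,K')$ wild contribute $O(\log(2\Delta)/\Lambda)$. Triples with $q=y$ contribute at most $1/K'\le1/\Lambda$.

Let $\ell(x)$ be the largest $r_K(y)$ over tame $(y,K)$ with $x\in N_K(y)$, or zero if there is none. In each remaining triple, tameness gives $V(x,3\ell(x))\le\Lambda K$. Moreover,

$$r_{K'}(q)\le|q-y|\le|q-x|+\ell(x).$$

If $|q-x|<\ell(x)$, then $B(x,3\ell(x))$ would contain $B(q,r_{K'}(q))$, which has more than $\Lambda K$ points. Therefore $(q,K')$ grazes $x$.

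Apply Lemma A.2 with $c_{q,K'}=m_{K'}$ on tame pairs and zero on wild pairs, $\tau=\sigma$ and $T=1$. After summing over $K'$ with weights $m_{K'}$, the remaining triples contribute at most $\langle H_K,g\rangle\lesssim\sigma\log(2+1/\sigma)$. ∎

### A.4 Proof of Theorem 3.4(ii)

Put $W_k=w_k/\theta\le1/k$. A pair of points has *scale* $i$ if its distance lies in $[2^i,2^{i+1})$. Summing over pairs of scale $i$, define

$$\mathrm{In}_i(x)=\sum_qW_{R(q,x)},\qquad\mathrm{Out}_i(x)=\sum_yW_{R(x,y)},\qquad D_i=\mathrm{In}_i-\mathrm{Out}_i.$$

Then $I-1=\theta\sum_iD_i$.

**One Scale.** Partition the points $q$ at scale $i$ from $x$ into $O(1)$ sets of diameter less than $2^i$. In a set of $j$ points, each has $R(q,x)\ge j$. Hence $\mathrm{In}_i\lesssim1$. Summing the harmonic series gives $\mathrm{Out}_i(x)\le\omega(x,2^i)$, where

$$\omega(x,r)=1+\log\frac{V(x,2r)}{V(x,r/2)}.$$

By (4), $\|\omega(\cdot,r)\|_4\lesssim1$. So $\|D_i\|_4\lesssim1$.

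**The Recursion.** Let $v(J)$ be the largest $L^2$ norm of a sum of $J$ consecutive $D_i$. We prove

$$v(2J)\le\sqrt2\,v(J)+O(\log^2(2J)).\tag{5}$$

This shows that $v(2^j)/2^{j/2}$ is bounded. The theorem follows, because the nonzero $D_i$ lie in an interval of $O(\log(2\Delta))$ scales.

After rescaling by a power of two, a block of length $2J$ consists of the scales $-J\le i<J$. Use the superscripts $-$ and $+$ for sums over its negative and its nonnegative scales. Take a randomly shifted grid of cubes of diameter $1/4$. Let $E$ be the orthogonal projection that averages a function over the points of each cube. By orthogonality, $\|(1-E)D^-+ED^+\|_2\le\sqrt2\,v(J)$. It remains to bound $ED^-$ and $(1-E)D^+$.

**Small Scales.** Pairs inside one cube cancel in $ED_i$. A pair of scale $i$ is separated with probability $O(2^i)$. So the expectation of $\|ED_i\|_1$ over the shift is $O(2^i)$. Use $\|ED_i\|_2\le\|ED_i\|_1^{1/3}\|D_i\|_4^{2/3}$ and sum over $i<0$. This shows that some shift has $\|ED^-\|_2\lesssim1$. Fix that shift.

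**Large Scales, Outgoing Mass.** Let $x,x'$ share a cube and let $r\ge1$. The open balls of radius $r$ about both points contain $B(x,r/2)$ and lie in $B(x,2r)$. So the total $W$-weights that the two points send to distances below $r$ differ by at most $\omega(x,r)$. Taking $r=1$ and $r=2^J$ gives $\|(1-E)\mathrm{Out}^+\|_2\lesssim1$.

**Large Scales, Incoming Mass.** A point $q$ counted in $\mathrm{In}^+(x)$ but not in $\mathrm{In}^+(x')$ has scale $0$ or $J-1$ from $x$. By (1), therefore,

$$\mathrm{In}^+(x)-\mathrm{In}^+(x')\le O(1)+\sum_{q:\ 1\le|q-x|<2^J}\ \sum_K\frac{m_K}{\theta K}\mathbf 1[x\in N_K(q),\ x'\notin N_K(q)].$$

Every $(q,K)$ counted here grazes $x$ for $\ell\equiv1/4$. Let $G(x)$ be the same double sum with the indicator replaced by that of grazing. Then $\mathrm{In}^+(x)$ exceeds the minimum of $\mathrm{In}^+$ on its cube by at most $O(1)+G(x)$. Hence $\|(1-E)\mathrm{In}^+\|_2\lesssim1+\|G\|_2$.

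Split $G$ into its tame and wild parts, with $\Lambda=(2J)^4$. Summation by parts gives

$$\sum_{k\le K\le\Lambda k}\frac{m_K}\theta\le kW_k+\sum_{k<j\le\Lambda k}W_j\le1+\log\Lambda.$$

All radii in $G$ lie in $[1,2^{J+1}]$. Apply Lemma A.2 with $c_{q,K}=m_K/\theta$ on the tame pairs with such radii, $\tau=1+\log\Lambda$ and $T=(J+1)\tau$. The tame part has $L^2$ norm $O(\log^2(2J))$.

In a wild term where $(q,x)$ has scale $i$, we have $2^i\le r_K(q)\le2^{i+2}$. So $q$ belongs to

$$A_i=\{q:V(q,2^{i+4})>\Lambda V(q,2^{i-1})\},$$

which has measure $O(1/\Lambda)$ by (4). The wild terms of scale $i$ sum to at most $\mathrm{In}_i\lesssim1$ pointwise. Their $L^1$ norm is at most $\|\mathbf 1_{A_i}\mathrm{Out}_i\|_1\lesssim\Lambda^{-1/2}$. So their $L^2$ norm is $O(\Lambda^{-1/4})=O(1/J)$, and the $J$ scales together contribute $O(1)$. This proves (5). ∎

### A.5 From Point Sets to Distributions

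Let $q\sim\mu$, let $Y$ be the example it selects, and let $X=\{q,X_1,\dots,X_N\}$ pool the query with the candidates. For $\mu\in\mathcal M_s$, these points are almost surely distinct. Exchangeability gives $\mathbb E\phi(Y)=\mathbb E[\phi(X_1)I(X_1)]$ for bounded $\phi$. Thus $d\mu_{N,w}/d\mu=\mathbb E[I(X_1)\mid X_1=\cdot\,]\lesssim1$, and Jensen's inequality gives

$$\chi^2(\mu_{N,w}\|\mu)\le\mathbb E\,\mathrm{Hub}(X,w).$$

By a union bound, $\Delta\le2N^{4/s}$ except with probability $2N^{-2}$. On the exceptional event, $\mathrm{Hub}(X,w)\lesssim1$.

**Proof of Theorem 3.3(i).** Apply Theorem 3.4(ii). The term $N^{-2}$ is absorbed because $\theta\ge1/(1+\log N)$. ∎

**Proof of Sufficiency in Theorem 3.2.** Call a sequence of positive random variables $Z_N$ *spread* if $\sup_a\Pr(a\le Z_N\le a\log N)\to0$. Replacing $\log N$ by a fixed positive power of it does not change this property. Neither does multiplying $Z_N$ by a possibly dependent factor $\zeta_N$ with $\mathbb E|\log\zeta_N|=O(1)$, by Markov's inequality.

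Condition (2) says that the selected rank $k$ is spread. By (1), we can generate $k$ by drawing $K\sim m$ and then choosing $k$ uniformly in $\{1,\dots,K\}$. Since $\mathbb E\log(K/k)\le1$, condition (2) holds exactly when $K$ is spread. Now apply Theorem 3.4(i) with $\Lambda=\log^2N$. ∎

**Proof of Proposition 3.5.** For $|\phi|\le1$, with $q\sim\mu$ and $Y$ as above,

$$\int\phi\,d(P_{N,w}-P)=\mathbb E[(f(q)-f(Y))\phi(Y)]+\int f\phi\,d(\mu_{N,w}-\mu).$$

Cauchy–Schwarz bounds the second term. For the first, cover the unit ball by $O(r^{-d})$ sets of diameter $r$. With $L=\lfloor N^{1-\varepsilon}\rfloor$, at most $O(Lr^{-d})$ pooled points have $r_L>r$. Taking $r=N^{-\varepsilon/(d+1)}$ gives $\mathbb E|q-Y|\lesssim r$.

For general $f$, approximate it in $L^1(\mu)$ by Lipschitz densities. This suffices because $P\mapsto P_{N,w}$ does not increase total variation. ∎

## B Proofs of the Lower Bounds

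Draw $K\sim m$ and condition on the $(K+1)$-th neighbor of $q$. The $K$ closer candidates are independent samples from $\mu$ conditioned on a ball about $q$, with a fraction of its boundary included in case of ties. The mass $\kappa$ of this ball is independent of $q$, and given $K$ it has law $\mathrm{Beta}(K+1,N-K)$. So $Y$ is a sample from the ball of mass $\kappa$ about $q$.

The ratio $\zeta=N\kappa/K$ satisfies $\mathbb E\zeta\le2$ and $\mathbb E\zeta^{-1}=1$. Consequently,

$$\mathbb E|\log\zeta|\le3,\qquad\mathbb E\kappa\le2N^{-\varepsilon},\qquad\mathbb E\kappa^{-1}\le N.\tag{6}$$

### B.1 The Ladder

Put $k_d=\lfloor\sqrt d\rfloor$, $p=k_d+d$, $\beta=k_d/p$, and

$$\delta_d=(1-\beta)\Big(\frac{k_d}{k_d+1}-\beta\Big).$$

We have $\beta\le\min\{1/3,d^{-1/2}\}$ and $1/(k_d+1)\le\min\{1/2,d^{-1/2}\}$. So $\delta_d$ satisfies the bounds in Theorem 3.1.

Choose unit vectors $e_0,\dots,e_d$ with $\langle e_0,e_a\rangle>0$ and $\langle e_a,e_{a'}\rangle<0$ for distinct $a,a'\ge1$. To obtain them, tilt the vertices of a regular simplex in $e_0^\perp$ slightly toward $e_0$. Let $v_1,v_2,\dots$ be the sequence of period $p$ that lists $e_0$ a total of $k_d$ times and then $e_1,\dots,e_d$.

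For a multiple $b$ of $p$, the *ladder* consists of the $b$ *cells* $B(\lambda^iv_i,\lambda^{b+1})$, $1\le i\le b$, where $\lambda=\lambda(d)$ is small. A cell is *red* if $v_i=e_0$. A *block* is a scaled and translated ladder.

**Lemma B.1.** *Let $\mu$ be carried by finitely many blocks, with mass $\alpha$ on every cell. Suppose that a growing ball about any point of the support exhausts its own block before meeting another, and partly contains at most two blocks at a time. Let $q\sim\mu$, draw $Y$ from the ball of mass $u\alpha$ about $q$, and put $\mathrm{err}(u)=\min\{u,1/u\}+\min\{u/b,b/u\}$. Then*

$$\Pr(Y\text{ is red})\ge\beta+\delta_d\mathbf 1[1\le u<b]-C(d)\,\mathrm{err}(u).$$

*Proof.* If $u<1$, then $Y$ stays in the cell of $q$, and the probability is $\beta$. If $u\ge b$, the ball consists of whole blocks and at most two partial ones. Its red share is then at least $\beta-2b/u$.

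Let $1\le u<b$, and normalize the block of $q$ to be the ladder. For $q$ in cell $i$ and $x$ in cell $j>i$,

$$|q-x|=\lambda^i-\lambda^j\big(\langle v_i,v_j\rangle+O(\lambda)\big).$$

Cells $j<i$ are at distance more than $\lambda^i$. So for small $\lambda$, the ball first exhausts cell $i$. It then exhausts the cells $j>i$ with $\langle v_i,v_j\rangle>0$, in increasing order of $j$.

The colors in this list are periodic. Their red frequency is $\beta$ if cell $i$ is red, and $k_d/(k_d+1)$ otherwise. If $i\le b-p(u+1)$, the red share of the ball is within $p/u$ of that frequency. The other values of $i$ have probability $O(u/b)$. Finally, $\beta^2+(1-\beta)k_d/(k_d+1)=\beta+\delta_d$. ∎

The sum of $\mathrm{err}(u)$ over any set whose consecutive ratios are at least 2 is at most 8. We use this below to average away the error term.

A single ladder with $b=pN^2$ has $u=\kappa b$. By (6), $1\le u<b$ with probability tending to one, and $\mathbb E\,\mathrm{err}(u)\to0$. This proves the remark after Theorem 3.2.

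### B.2 Proof of Necessity in Theorem 3.2

Let $b=p\lceil\log N\rceil$. If (2) fails, then $\kappa$ is not spread, by (6). Along a subsequence there are therefore a constant $\tau_0>0$ and numbers $\kappa_0$ with

$$\Pr(\kappa_0\le\kappa<\kappa_0\sqrt b)\ge\tau_0.$$

Markov's inequality gives $\kappa_0\le2N^{-\varepsilon}/\tau_0$.

Consider the powers of two $n$ with $1\le\kappa_0nb\le\sqrt b$. There are $\Omega(\log b)$ of them, and for large $N$ all exceed $N^{\varepsilon/2}$. For each, place $n$ ladders, scaled by $1/(10n)$, at spacing $1/n$ along a segment of length one centered at the origin. Let $\mu^{(n)}$ be uniform on their cells.

Points of blocks $i$ and $j$ have distance within $1/(5n)$ of $|i-j|/n$. So Lemma B.1 applies with $u=\kappa nb$. Averaging over $n$ shows that one of these distributions has total variation error at least $\delta_d\tau_0-O(1/\log b)$. Its $\chi^2$-divergence is thus bounded away from zero.

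It remains to check the dimension. The cell radius $r_0=\lambda^{b+1}/(10n)$ is at least $n^{-A}$ for some $A=A(d,\varepsilon)\ge1$. A ball of radius $r\le1$ has mass at most:

- $4r$, if $r\ge1/n$;
- $4/n\le4r^{1/(2A)}$, if $r_0^2\le r\le1/n$;
- $(r/r_0)^d\le r^{1/2}$, if $r\le r_0^2$.

Hence $\mu^{(n)}\in\mathcal M_s$ for all $s\le s_0(d,\varepsilon)$. ∎

### B.3 Proofs of Theorem 3.1 and Theorem 3.3(ii)

**The Distribution.** Fix a large multiple $b$ of $p$. Choose a point $z_a$ in the interior of each cell so that

$$\langle z_a-z_{a'},\ z_c+z_{c'}-2z_{c''}\rangle\ne0$$

whenever $a\ne a'$ and $c,c',c''$ are not all equal. A generic choice works, since these are nonzero polynomials. For small $\eta>0$, let $\nu$ be the law of $\sum_{l\ge1}\eta^{l-1}z_{a_l}$, where the digits $a_l$ are independent and uniform. A *cylinder* of depth $l$ fixes the first $l$ digits. These cylinders have mass $b^{-l}$ and are separated by a constant multiple of $\eta^l$. So $\nu$ has positive dimension.

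Take $q,x,x'$ in the support. Suppose that $x$ and $x'$ first differ at digit $l$, and that the three points first fail to agree at digit $l'\le l$. Then

$$|q-x|^2-|q-x'|^2=\langle x-x',\ x+x'-2q\rangle=\eta^{l+l'-2}(\pi_0+O(\eta)),$$

where $\pi_0$ is one of the nonzero inner products above and depends only on the first $l$ digits. So for small $\eta$, the cylinders of each depth are strictly ordered by distance from $q$, with its own cylinder first. Lemma B.1 therefore applies at every level $l$, with the cylinders of depths $l-1$ and $l$ lying in the blocks and the cells.

Put $T=\lfloor\log_2b\rfloor$. For $0\le t<T$, let *group* $t$ consist of $2^t$ scaled copies of $\nu$, each of mass $2^{-t}/T$. Let $\mu$ be the sum of all the copies, placed in the unit ball and far apart relative to their diameters. It has positive dimension.

By (6), $N^{-2}\le\kappa<1/(bT)$ except with probability $O_b(N^{-\varepsilon})$. In this range, the ball stays in the copy that contains $q$. For group $t$ and level $l$, Lemma B.1 then applies with $u=\kappa T2^tb^l$. The numbers $2^tb^l$ have consecutive ratios at least 2, so

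$$\frac1T\sum_{t<T}\sum_{l\ge1}\mathrm{err}(\kappa T2^tb^l)\le\frac8T.\tag{7}$$

**Proof of Theorem 3.1.** For each $t$, let $l(t)$ be the level with $u_t=(K/N)T2^tb^{l(t)}\in[1,b)$. Let $S$ consist, in each group $t$, of the points whose digit $l(t)$ is red. Then $\mu(S)=\beta$.

Multiplication by $\zeta$ moves at most $1+|\log_2\zeta|$ of the numbers $u_t$ out of $[1,b)$. By Lemma B.1, (6) and (7),

$$\Pr(Y\in S)\ge\beta+\delta_d-C(d)/T-O_b(N^{-\varepsilon}),$$

uniformly in $K$. Choose $b$ large, and then $N$ large. ∎

For KNN-KDE with kernel size $h$, shrink $\mu$ to diameter at most $\xi h$. All Epanechnikov density estimates then lie in $[(1-\xi^2)N,N]$. For a prescribed threshold $s^*$ with $1\le s^*N\le N^{1-\varepsilon}-1$, the weights of each query are within total variation $\xi^2$ of the rule that fills ranks in order with weight $1/(s^*N)$. That rule mixes two consecutive values of $K$, and the same proof applies to it.

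**Proof of Theorem 3.3(ii).** Let $J=\lceil2\log_bN\rceil$ and

$$\phi(x)=\sum_{l=1}^J\big(\mathbf 1[\text{digit }l\text{ of }x\text{ is red}]-\beta\big).$$

Under $\mu$, the digits are independent, so $\phi$ has mean zero and variance at most $J$. For $N^{-2}\le\kappa<1/(bT)$ and each $t$, exactly one level $1\le l\le J$ has $\kappa T2^tb^l\in[1,b)$. By Lemma B.1 and (7), every rank rule satisfies

$$\mathbb E\phi(Y)\ge\delta_d-C(d)/T-O_b(JN^{-\varepsilon})\ge\delta_d/2,$$

once $b=b(d)$ and then $N$ are large. Cauchy–Schwarz gives $\chi^2(\mu_{N,w}\|\mu)\ge\delta_d^2/(4J)\ge c/\log N$. ∎
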